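\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\diff}{\mathtt{diff}}
\newcommand{\AX}{\mathcal{AX}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\TXY}{T_{X,Y}}
\newcommand{\uc}{\underline c}
\newcommand{\ue}{\underline e}
\newcommand{\ux}{\underline x}
\newcommand{\uy}{\underline y}
\newcommand{\uz}{\underline z}
\newcommand{\acc}{\mathit{acc}}

\begin{document}

\title{Decidable Theories without\\ Decidable Interpolating Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a theory lacks quantifier-free interpolants, the usual remedy is to add symbols, such as the function $\diff$ for arrays, while keeping quantifier-free satisfiability decidable. We show that this remedy does not always exist. There is a finite, local set of Horn clauses, with a polynomial-time satisfiability test for conjunctions of literals, all of whose conservative extensions with quantifier-free interpolation have an undecidable quantifier-free fragment.

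More precisely, for any two disjoint recursively enumerable sets we construct a finite local Horn theory such that
\begin{enumerate}[(1)]
\item the satisfiability problem of every interpolating conservative extension computes a separator of the two sets; and
\item every separator computes the satisfiability problem of some such extension.
\end{enumerate}
In contrast, a decidable interpolating extension exists for every decidable, locally finite, universal theory in a finite signature. We also prove two limits for standard theories. No decidable conservative extension of the theory of arrays has \emph{uniform} quantifier-free interpolation. For finite arrays with concatenation, over an infinite set of elements with equality only, no Skolemization of true $\forall\exists$-sentences gives quantifier-free interpolation.
\end{abstract}

\section{Introduction}

An interpolant for an inconsistent pair of formulae $A,B$ is a consequence of $A$ that contradicts $B$ and mentions only their common variables. Model checkers use interpolants as candidate invariants (see~\cite{Rue} for a survey). This makes two demands on the background theory. Its quantifier-free formulae must be expressive enough to contain interpolants. They must also have a decidable satisfiability problem, so that a candidate can be tested for being inductive.

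McCarthy's theory of arrays $\AX$ has the axioms
\[
rd(wr(a,i,e),i)=e,\qquad i\neq j\to rd(wr(a,i,e),j)=rd(a,j).
\]
Its extensional version $\AX_{\rm ext}$ adds $a\neq b\to\exists i\,(rd(a,i)\neq rd(b,i))$. This theory meets the second demand but not the first~\cite{KMZ}. Bruttomesso, Ghilardi and Ranise~\cite{BGR12} showed that both demands are met by the theory $\AX_\diff$, where a Skolem function $\diff(a,b)$ replaces the quantified index. Other theories of lists and arrays have since been enriched for the same purpose~\cite{TW,GGK,GGKN,RR}, each with its own auxiliary symbols.

It is natural to ask whether suitable symbols always exist. Call a conservative extension with quantifier-free interpolation a \emph{repair}. Every theory has a repair, obtained by naming each formula with a predicate, but this may destroy decidability. The question is therefore:
\begin{quote}
\emph{If quantifier-free satisfiability is decidable in a theory, does the theory have a repair in which it is still decidable?}
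\end{quote}
A negative answer has to defeat every choice of new sorts, symbols and axioms. It must do so although interpolants are far from unique, and although the extension is not required to handle any quantifier applied to them.

\subsection{Contributions}

Our main contribution is a negative answer, which holds even for finite local Horn theories with one unary function, one constant and some predicates. To any disjoint recursively enumerable (r.e.) sets $X,Y$ we attach such a theory $\TXY$. We prove that repairing $\TXY$ is exactly as hard as separating $X$ from $Y$ (Theorem~\ref{thm:main}). Three consequences follow for finite local Horn theories (Corollary~\ref{cor:main}): some have no decidable repair; when a decidable repair exists, no computable function bounds its cost; and its existence is a $\Sigma^0_3$-hard problem.

The obstruction comes from induction. We exhibit a single pair $A,B$ with common variables $n,x$. For $n\in X$, \emph{every} interpolant is preserved by the assignment $x:=s(x)$. For $n\in Y$, \emph{no} interpolant is preserved, because sufficiently many assignments lead from $A$ to $B$. The difficulty is to keep this difference invisible to the quantifier-free formulae of the theory itself.

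Two positive results delimit the phenomenon. A decidable universal theory in a finite signature has a decidable repair if it is locally finite, so the unary function cannot be dropped (Proposition~\ref{prop:lf}). Moreover, the oracles that suffice to repair all decidable theories are exactly those of PA degree (Theorem~\ref{thm:pa}).

The theories $\TXY$ are built for the purpose. Our second contribution consists of two narrower limits for standard theories. No decidable conservative extension of the theory of arrays has uniform interpolants (Theorem~\ref{thm:uniform}). Once arrays over an infinite set of elements with equality only can be concatenated, Skolemizing $\forall\exists$-sentences no longer gives even ordinary interpolants (Theorem~\ref{thm:seq}).

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:theories} defines $\TXY$ and proves its locality. Section~\ref{sec:repairs} relates its repairs to separators. Section~\ref{sec:positive} contains the positive results and Section~\ref{sec:arrays} those on arrays. Section~\ref{sec:related} discusses related work and concludes.

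\section{Formal preliminaries}\label{sec:prelim}

We work in many-sorted first-order logic with equality. Signatures are effectively presented, and free variables of axioms are read universally.

\subsection{Theories, constraints, repairs}

The problem $SMT(T)$ asks whether a quantifier-free formula is satisfiable in a model of $T$. Throughout, we call $T$ \emph{decidable} when $SMT(T)$ is decidable. A \emph{constraint} is a finite set of ground literals, possibly with free constants.

Let $A\wedge B$ be $T$-unsatisfiable. An \emph{interpolant} is a formula $I$, whose free variables occur in both $A$ and $B$, such that $A\vdash_T I$ and $I\vdash_T\neg B$. The theory has \emph{quantifier-free interpolation} if every such pair of quantifier-free formulae has a quantifier-free interpolant.

\begin{definition}
Let $T$ be a $\Sigma$-theory. A theory $T'$ in a signature containing $\Sigma$ is a \emph{conservative extension} of $T$ if the same quantifier-free $\Sigma$-formulae are satisfiable in $T$ and in $T'$. It is a \emph{repair} of $T$ if it also has quantifier-free interpolation.
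\end{definition}

This notion is deliberately generous. A repair may have infinitely many new sorts and symbols, its axioms are arbitrary, and models of $T$ need not expand to models of $T'$. Notice that if $T$ is universal, every model of a conservative extension satisfies $T$.

For a finite set $T$ of Horn clauses and a constraint $G$, let $T[G]$ consist of the ground instances of $T$ in which every term is a subterm of $G$ or a constant of $T$. The set $T$ is \emph{local}~\cite{GM,Gan} if $T\cup G$ is satisfiable whenever $T[G]\cup G$ is. Ground Horn clauses with equality can be tested for satisfiability in polynomial time~\cite{Gal}. Hence, for a local $T$, constraint satisfiability is in P and $SMT(T)$ is in NP.

\subsection{Some model theoretic concepts and results}

A universal theory $T$ has \emph{strong amalgamation} if any two of its models $\cM_1,\cM_2$, whose intersection is a common substructure, are both substructures of one model of $T$. We use the following consequence of Bacsich's theorem; a proof of that theorem is in~\cite{BGR12}.

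\begin{theorem}[\cite{Bac}]\label{thm:bacsich}
A universal theory with strong amalgamation has quantifier-free interpolation.
\end{theorem}

A model of a universal theory $T$ is \emph{existentially closed} if it satisfies every existential sentence, with parameters from the model, that holds in some larger model of $T$. Every model of $T$ embeds into an existentially closed one~\cite{Hod}.

\subsection{Some computability theoretic concepts and results}

A \emph{separator} of disjoint sets $X,Y\subseteq\mathbb N$ is a set $S$ with $X\subseteq S$ and $S\cap Y=\emptyset$. Let $\varphi_e$ be the $e$-th partial computable function and let $K_i=\{e\mid\varphi_e(e)=i\}$. The r.e.\ sets $K_0,K_1$ have no decidable separator. An oracle has \emph{PA degree} if it computes a separator of $K_0,K_1$. This holds iff it computes a member of every non-empty $\Pi^0_1$ class of subsets of $\mathbb N$. The problem whether an r.e.\ set, given by an index, is decidable is $\Sigma^0_3$-complete. For these facts see~\cite{JS,Soa}.

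\section{Local Horn theories for counter machines}\label{sec:theories}

Fix disjoint r.e.\ sets $X,Y$. We use a counter machine with an input counter, numbered $0$, and work counters $1,\dots,k$. Its states include an initial state $q_0$ and a state $\acc$. An instruction leads from a state $q$ to a state $q'$ and has one of three forms:
\begin{itemize}
\item $(q,\mathsf{inc}\ r,q')$ increments counter $r$, where $r\geq1$;
\item $(q,\mathsf{zero}\ r,q')$ applies when counter $r$ is zero;
\item $(q,\mathsf{dec}\ r,q')$ applies when counter $r$ is positive, and decrements it.
\end{itemize}
A state has no instruction, or one increment, or a $\mathsf{zero}$/$\mathsf{dec}$ pair for one counter. The run on $m$ starts in $q_0$ with counters $(m,0,\dots,0)$. We choose the machine so that:
\begin{enumerate}[(M1)]
\item the instruction of $q_0$ is an increment;
\item every path from $q_0$ to $\acc$ in the control graph uses an instruction $\mathsf{zero}\ 0$;
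\item the run on $m$ visits $\acc$ iff $m\in X$;
\item the work counters stay bounded in the run on $m$ iff $m\in Y$.
\end{enumerate}
Such a machine can be computed from indices of $X$ and $Y$, by standard counter programming~\cite{Min}. It increments a spare counter and moves its input to a work counter. It then enumerates $X$ and $Y$, incrementing the spare counter at each stage. If $m$ appears in $Y$, it halts. If $m$ appears in $X$, it enters $\acc$ and increments forever.

\subsection{The theory $\TXY$}

The signature has one sort, a constant $0$, a unary function $s$, a binary predicate $\leq$, and ternary predicates $H,P$. For each state $q$ it also has predicates
\[
R_q(n,x,y;\uc)\qquad\text{and}\qquad C_q(n,x,y,t,u;\uc),
\]
where $\uc=c_0,\dots,c_k$. The arguments before the semicolon are the \emph{parameters}. We write $\bar m$ for $s^m(0)$. The axioms of $\TXY$ are the Horn clauses in Figure~\ref{fig:ax}.

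\begin{figure}[ht]
\[
\begin{array}{|r|l|}
\hline
\textbf{Frame} & x\leq x,\qquad x\leq y\wedge y\leq z\to x\leq z,\qquad x\leq s(x),\\
& s(x)\leq x\to\bot,\qquad s(x)=s(y)\to x=y\\ \hline
\textbf{Start} & R_{q_0}(n,x,y;\,n,x,\dots,x)\\
& H(n,x,t)\wedge P(n,x,t)\wedge H(n,y,u)\to C_{q_0}(n,x,y,t,u;\,n,x,\dots,x)\\ \hline
\textbf{Step} & Z_q(\pi;\uc)\wedge s(c_r)\leq y\to Z_{q'}(\pi;\uc[s(c_r)]_r)\hfill\text{for }(q,\mathsf{inc}\ r,q')\\
& Z_q(\pi;\uc[b_r]_r)\to Z_{q'}(\pi;\uc[b_r]_r)\hfill\text{for }(q,\mathsf{zero}\ r,q')\\
& Z_q(\pi;\uc[s(c_r)]_r)\wedge b_r\leq c_r\to Z_{q'}(\pi;\uc)\hfill\text{for }(q,\mathsf{dec}\ r,q')\\ \hline
\textbf{Output} & R_{\acc}(n,x,y;\uc)\to H(n,x,y)\\
& C_q(n,x,y,t,u;\uc[y]_r)\to P(n,y,u)\hfill\text{for }(q,\mathsf{inc}\ r,q')\\ \hline
\end{array}
\]
\caption{The axioms of $\TXY$. Here $Z$ is $R$ or $C$, and $\pi$ is its list of parameters. The list $\uc[v]_r$ is $\uc$ with $v$ in position $r$. The term $b_r$ is $0$ for $r=0$ and $x$ for $r\geq1$.}\label{fig:ax}
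\end{figure}

We read $H(n,x,t)$ as ``$t$ is a \emph{witness} for $(n,x)$'' and $P(n,x,t)$ as ``this witness is marked''. Both $R$ and $C$ run the machine on $n$, keeping the work counters in the window from $x$ to $y$. An $R$-run that reaches $\acc$ creates a witness. A $C$-run that overflows its window copies a mark from a witness at $x$ to a witness at $y$.

A \emph{frame} is a structure for $0,s,\leq$ satisfying the Frame axioms. A \emph{fact} is one of the predicates $H,P,R_q,C_q$ applied to elements of a frame. It is \emph{over} a subset $D$ if all its arguments lie in $D$. In a fixed frame, the Start, Step and Output axioms are rules for deriving facts. The conclusions of Start rules are called \emph{start facts}. We write
\[
x\leadsto_n y
\]
if Step and Output rules derive $P(n,y,u)$ from $C_{q_0}(n,x,y,t,u;n,x,\dots,x)$. This does not depend on $t$ and $u$.

\begin{lemma}\label{lem:runs}
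The following hold in every frame.
\begin{enumerate}[\rm(a)]
\item We always have $x\leadsto_n x$. If $x\leadsto_n y$, then $y=s^j(x)$ for some $j\geq0$.
\item If $m\notin Y$, then $x\leadsto_{\bar m}s^j(x)$ for all $j$. If $m\in Y$, this fails for all large $j$.
\item If $m\in X$, then Step and Output rules derive $H(\bar m,x,s^j(x))$ from a start fact, for all large $j$. Conversely, if they derive $H(n,x,y)$ from a start fact, then $n=\bar m$ for some $m\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Frame axioms give $s^l(b)\leq s^j(b)$ iff $l\leq j$. In particular, the elements $s^l(b)$ are distinct. Suppose that counter $r$ holds $s^l(b_r)$. A $\mathsf{zero}$ rule applies to it iff $l=0$. A $\mathsf{dec}$ rule does not apply when $l=0$, since $b_r=s(c)$ and $b_r\leq c$ are contradictory. When $l>0$ it applies, and by injectivity it produces $s^{l-1}(b_r)$. An $\mathsf{inc}$ rule produces $s^{l+1}(b_r)$.

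Thus, in a derivation from a start fact, work counters always have the form $s^l(x)$. Together with (M1), this proves (a). Moreover, if $n=\bar m$, the derivation follows the run on $m$ and can be interrupted only by a failed guard $s(c_r)\leq y$. For $y=s^j(x)$, the first failure occurs when a counter with value $j$ is to be incremented. This is exactly when the Output rule for $C$ applies. So (M4) gives (b), and (M3) gives the first half of (c).

Finally, a derivation that reaches $\acc$ passes a zero test on the input counter, by (M2). If $m$ decrements of that counter precede the test, then $n=\bar m$. The derivation therefore follows the run on $m$, and $m\in X$.
\end{proof}

\subsection{Closing a set of facts}

For a set $\Gamma$ of facts in a frame, let $\Gamma^*$ be its closure under all the rules. The frame together with $\Gamma^*$ is a model of $\TXY$. Call $\Gamma$ \emph{stable} if it is closed under the Step and Output rules. Call a subset $D$ of the frame \emph{settled} for $\Gamma$ if $\Gamma$ is closed under the instances of Start rules with parameters in $D$.

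\begin{lemma}\label{lem:closure}
Let $\Gamma$ be stable.
\begin{enumerate}[\rm(1)]
\item If $H(n,x,t)\in\Gamma^*\setminus\Gamma$, then $n=\bar m$ for some $m\in X$.
\item If $P(n,y,u)\in\Gamma^*\setminus\Gamma$, there is a \emph{chain} $(x_0,t_0),\dots,(x_l,t_l)=(y,u)$ such that $P(n,x_0,t_0)\in\Gamma$, all $H(n,x_i,t_i)$ are in $\Gamma^*$, and $x_i\leadsto_n x_{i+1}$ for $i<l$.
\end{enumerate}
If moreover $D$ is settled for $\Gamma$, then:
\begin{enumerate}[\rm(1)]\setcounter{enumi}{2}
\item if $H(n,x,t)$, $P(n,x,t)$, $H(n,y,u)$ are facts of $\Gamma$ over $D$ and $x\leadsto_n y$, then $P(n,y,u)\in\Gamma$;
\item $\Gamma^*$ and $\Gamma$ have the same $R$- and $H$-facts over $D$. If they have the same $P$-facts over $D$, they also have the same $C$-facts over $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step and Output rules have a single fact as premise, and Step rules preserve parameters. As $\Gamma$ is stable, every fact of $\Gamma^*\setminus\Gamma$ is obtained by such rules from a start fact outside $\Gamma$. Now (1) follows from Lemma~\ref{lem:runs}(c), and (2) follows by induction on derivations. In (3), the relevant start fact is in $\Gamma$ because $D$ is settled, and stability does the rest.

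For (4), take an $R$-, $H$- or $C$-fact of $\Gamma^*\setminus\Gamma$ over $D$. Its arguments include all parameters of the start fact it comes from, so these parameters lie in $D$. In the cases of $R$ and $H$, this puts the start fact in $\Gamma$, a contradiction. In the case of $C$, the premises of the Start rule are $H$- and $P$-facts over $D$. They belong to $\Gamma$ under the additional hypothesis, and we get the same contradiction.
\end{proof}

The last step is the reason why $C$ carries the otherwise unused parameter $t$. A run launched by a witness outside $D$ leaves no $C$-fact over $D$.

\subsection{Locality}

A \emph{partial model} is a structure in which $s$ may be partial, and in which every axiom holds under each assignment that makes all its terms defined. The \emph{restriction} of a model to a subset containing $0$ keeps the relations on that subset, and keeps a function value whenever it lies in the subset. It is a partial model.

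\begin{lemma}\label{lem:embed}
Let $S$ be a separator of $X,Y$. Every finite partial model $\cD$, with support $D$, is the restriction of a model $\cM$ of $\TXY$ in which:
\begin{enumerate}[\rm(i)]
\item $s(a)\in D$ implies $a\in D$;
\item $(\bar m,x)$ has a witness, for every $m\in S$ and every $x$;
\item if $H(n,x,t)$ holds, then $n,x,t\in D$, or $n=\bar m$ for some $m\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $d\in D$ at which $s$ is undefined, add new elements $d_1,d_2,\dots$ with $s(d)=d_1$ and $s(d_i)=d_{i+1}$. Extend $\leq$ by the pairs $d_i\leq d_j$ for $i\leq j$, and by $a\leq d_i$ for all $a\in D$ with $a\leq d$. The result is a frame satisfying (i), and no new element is below an element of $D$. New elements exist, because frames are infinite.

Let $\Gamma$ consist of the facts of $\cD$ and of all $H(\bar m,x,t)$ with $m\in S$ and $t\notin D$. Consider a Step or Output rule applied to a fact of $\cD$. For an increment, the guard $s(c_r)\leq y$ forces $s(c_r)\in D$. For a decrement, (i) forces $c_r\in D$. So all terms of the instance are defined in $\cD$, and its conclusion is a fact of $\cD$. Hence $\Gamma$ is stable. The set $D$ is settled, since Start rules do not mention $s$.

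Let $\cM$ be given by $\Gamma^*$. Then (ii) is clear, and (iii) follows from Lemma~\ref{lem:closure}(1) and $X\subseteq S$. By Lemma~\ref{lem:closure}(4), it remains to exclude a fact $P(n,y,u)\in\Gamma^*\setminus\Gamma$ over $D$.

Take a chain for such a fact. Since $P(n,x_0,t_0)\in\Gamma$, we have $x_0,t_0\in D$. By Lemma~\ref{lem:closure}(4), both $H(n,x_0,t_0)$ and $H(n,y,u)$ are in $\Gamma$. There are two cases.
\begin{itemize}
\item Suppose that $n$ is not of the form $\bar m$ with $m\in S$. By (iii), the whole chain lies in $D$, and so its $H$-facts are in $\Gamma$. Applying Lemma~\ref{lem:closure}(3) to each link gives $P(n,y,u)\in\Gamma$.
\item Suppose that $n=\bar m$ with $m\in S$. The chain may use witnesses outside $D$, but we can bypass them. Indeed $y=s^j(x_0)$ for some $j$, by Lemma~\ref{lem:runs}(a). As $m\notin Y$, Lemma~\ref{lem:runs}(b) gives $x_0\leadsto_n y$. One application of Lemma~\ref{lem:closure}(3) gives $P(n,y,u)\in\Gamma$.
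\end{itemize}
Both cases contradict the choice of the fact.
\end{proof}

\begin{proposition}\label{prop:local}
The theory $\TXY$ is local.
\end{proposition}
\begin{proof}
Take a model of $T[G]\cup G$, where $T=\TXY$. Let $D$ be the set of values of $0$ and of the subterms of $G$. Keep the relations on $D$. Keep $s$ defined at $d$ only if $d$ is the value of a term $v$ such that $s(v)$ is a subterm of $G$.

In the axioms, $s$ is applied only to variables. Hence every assignment in $D$ that makes all terms of an axiom defined is represented by an instance in $T[G]$. We have thus obtained a finite partial model in which $G$ is defined and true. Apply Lemma~\ref{lem:embed} with $S=X$.
\end{proof}

\section{Repairs and separators}\label{sec:repairs}

\subsection{From a repair to a separator}

Consider the formulae
\[
A\;\equiv\;H(n,x,t)\wedge P(n,x,t),\qquad
B\;\equiv\;H(n,x,u)\wedge\neg P(n,x,u).
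\]
Their conjunction is $\TXY$-unsatisfiable, because $x\leadsto_n x$.

\begin{proposition}\label{prop:lower}
Let $T'$ be a conservative extension of $\TXY$. Let $I(n,x)$ be an interpolant for $A,B$ in $T'$, with or without quantifiers. Then
\[
S_I=\{\,m\mid I(\bar m,x)\wedge\neg I(\bar m,s(x))\text{ is $T'$-unsatisfiable}\,\}
\]
is a separator of $X,Y$.
\end{proposition}
\begin{proof}
Let $m\in X$, and suppose that $I(\bar m,x)$ holds in a model of $T'$. This model satisfies $\TXY$. By Lemma~\ref{lem:runs}(c), it has a witness $t$ for $(\bar m,x)$ and a witness $u$ for $(\bar m,s(x))$. Since $I$ contradicts $B$, we have $P(\bar m,x,t)$. Since $m\notin Y$, we have $x\leadsto_{\bar m}s(x)$, whence $P(\bar m,s(x),u)$. Since $A$ entails $I$, we get $I(\bar m,s(x))$. Thus $m\in S_I$.

Let $m\in Y$. In the standard frame $\mathbb N$, choose $j>0$ such that $0\leadsto_m j$ fails. The set
\[
\Gamma=\{H(m,0,0),\ P(m,0,0),\ H(m,j,0)\}
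\]
is stable. By Lemma~\ref{lem:closure}(1), $\Gamma^*$ has no further $H$-facts with first argument $m$. A chain for $P(m,j,0)$ would therefore contain the link $0\leadsto_m j$. So $P(m,j,0)\notin\Gamma^*$, and the formula
\[
A(\bar m,0,0)\wedge B(\bar m,\bar\jmath,0)
\]
is $\TXY$-satisfiable. By conservativity it holds in a model of $T'$. There, $I(\bar m,0)$ is true and $I(\bar m,\bar\jmath)$ is false. Hence $I(\bar m,\bar\imath)\wedge\neg I(\bar m,s(\bar\imath))$ holds for some $i<j$, and $m\notin S_I$.
\end{proof}

\subsection{From a separator to a repair}

Let $S$ be a separator of $X,Y$. We add a unary function $p$, which returns predecessors, and a binary function $w$, which selects witnesses. The universal theory $T^S$ consists of $\TXY$ and the axioms
\begin{align}
&p(s(x))=x,\label{ax:p}\\
&H(n,x,t)\to H(n,x,w(n,x)),\label{ax:w}\\
&H(\bar m,x,w(\bar m,x))\qquad\text{for each }m\in S.\label{ax:S}
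\end{align}

\begin{lemma}\label{lem:decide}
$T^S$ is a conservative extension of $\TXY$. The problem $SMT(T^S)$ is solvable in non-deterministic polynomial time with oracle $S$.
\end{lemma}
\begin{proof}
Let $\phi$ be quantifier-free with $N$ subterms. We claim that $\phi$ is $T^S$-satisfiable iff it is true, with all its terms defined, under some assignment in a partial model $\cD$ of size at most $N+1$, equipped with partial functions $p,w$ such that:
\begin{enumerate}[(I)]
\item if $s(a)=b$ and $p(b)$ is defined, then $p(b)=a$;
\item if $w(n,x)$ is defined, then it is a witness for $(n,x)$ whenever $(n,x)$ has a witness in $\cD$, and also whenever $n=\bar m$ holds in $\cD$ for some $m\in S$.
\end{enumerate}
For one direction, restrict a model of $\phi$ to the values of $0$ and of the subterms of $\phi$.

For the other, take $\cM$ from Lemma~\ref{lem:embed}. Extend $p$ by choosing predecessors, and $w$ by choosing witnesses, wherever these exist; use $0$ elsewhere. By (i) and (I), the old values of $p$ respect~\eqref{ax:p}. By (i), if $n\in D$ and $n=\bar m$ holds in $\cM$, then it holds in $\cD$. So by (iii) and (II), the old values of $w$ respect~\eqref{ax:w}. Axioms~\eqref{ax:S} now follow from (ii). This proves the claim.

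We can guess $\cD$ and check it in polynomial time, querying $S$ only at numbers $m\leq N$. Finally, suppose that $\phi$ mentions neither $p$ nor $w$ and is $\TXY$-satisfiable. Restrict one of its models as above, and leave $p,w$ nowhere defined. The claim shows that $\phi$ is $T^S$-satisfiable.
\end{proof}

\begin{lemma}\label{lem:amalgam}
$T^S$ has strong amalgamation.
\end{lemma}
\begin{proof}
Let $\cM_1,\cM_2$ be models of $T^S$ whose intersection is a common substructure $\cN$. Write $M_1,M_2,N$ for the supports. On $M_1\cup M_2$, let $s$ and $p$ be the unions of the given functions. Then~\eqref{ax:p} holds. So $s$ is injective, and each $M_h$ is closed under successors and predecessors.

Let $\leq$ be the transitive closure of the two preorders. A path between elements of $M_1$ can leave and re-enter $M_1$ only through $N$, where the preorders agree. Hence $\leq$ restricts to the given preorder on $M_1$, and likewise on $M_2$. We have obtained a frame.

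Let $\Gamma$ consist of the facts of $\cM_1$ and of $\cM_2$. Its facts over $M_h$ are exactly those of $\cM_h$. A Step or Output rule applied to a fact of $\cM_h$ involves only elements of $M_h$. So $\Gamma$ is stable, and both $M_1$ and $M_2$ are settled. We interpret the predicates by $\Gamma^*$.

\medskip\noindent\textbf{Claim.} \emph{If $H(n,x,t)\in\Gamma^*$ and $n,x\in M_h$, then $\cM_h\models H(n,x,w(n,x))$.}

\medskip\noindent If the fact belongs to $\cM_h$, use~\eqref{ax:w}. If it belongs to the other model, then $n$, $x$ and $w(n,x)$ lie in $N$, and we use~\eqref{ax:w} in that model. Otherwise $n=\bar m$ with $m\in X\subseteq S$, by Lemma~\ref{lem:closure}(1), and we use~\eqref{ax:S}. This proves the Claim.

We now show that $\Gamma^*$ has no new facts over $M_1$; the case of $M_2$ is symmetric. By Lemma~\ref{lem:closure}(4), it suffices to exclude a fact $P(n,y,u)\in\Gamma^*\setminus\Gamma$ over $M_1$. Take a chain for it. By Lemma~\ref{lem:runs}(a) and closure under predecessors, all $x_i$ lie in $M_1$. By the Claim, $w_i=w(n,x_i)$ is a witness for $(n,x_i)$ in $\cM_1$.

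The fact $P(n,x_0,t_0)$ belongs to some $\cM_h$. So does $H(n,x_0,t_0)$, by Lemma~\ref{lem:closure}(4). If $h=2$, then $n,x_0,w_0\in N$. Thus in either case $w_0$ is a witness in $\cM_h$. Lemma~\ref{lem:closure}(3) and $x_0\leadsto_n x_0$ give $P(n,x_0,w_0)\in\Gamma$. This is a fact over $M_1$. Applying Lemma~\ref{lem:closure}(3) in $M_1$ along
\[
(x_0,w_0),\ (x_1,w_1),\ \dots,\ (x_l,w_l),\ (y,u)
\]
gives $P(n,y,u)\in\Gamma$, a contradiction.

It remains to define $w$. Keep its values on $M_1^2\cup M_2^2$. On other pairs, choose a witness if there is one, and $0$ otherwise. Axiom~\eqref{ax:w} holds by the Claim. Axioms~\eqref{ax:S} hold because every $\bar m$ lies in $N$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
From indices of disjoint r.e.\ sets $X,Y$ one can compute a finite local Horn theory $\TXY$, whose only function symbols are a constant and a unary function, with the following properties.
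\begin{enumerate}[\rm(1)]
\item For every repair $T'$ of $\TXY$, some separator of $X,Y$, written in unary, reduces in linear time to the complement of $SMT(T')$.
\item For every separator $S$ of $X,Y$, there is a universal repair $T^S$ of $\TXY$, with two new function symbols, such that $SMT(T^S)$ is in $\mathrm{NP}^S$.
\end{enumerate}
In particular, $\TXY$ has a decidable repair iff $X,Y$ have a decidable separator.
\end{theorem}
\begin{proof}
Locality is Proposition~\ref{prop:local}. For (1), apply Proposition~\ref{prop:lower} to one fixed quantifier-free interpolant for $A,B$. For (2), combine Lemmas~\ref{lem:decide} and~\ref{lem:amalgam} with Theorem~\ref{thm:bacsich}.
\end{proof}

\begin{corollary}\label{cor:main}\leavevmode
\begin{enumerate}[\rm(a)]
\item Some finite local Horn theory has no decidable repair.
\item For every computable function $f$, some finite local Horn theory has a finitely axiomatized decidable repair, but no repair whose $SMT$ problem is solvable in time $O(f)$.
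\item It is $\Sigma^0_3$-hard to determine whether a finite Horn theory, promised to be local, has a decidable repair.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take $X=K_0$ and $Y=K_1$.

(b) We may assume that $f$ is increasing. By diagonalization, choose a decidable set $X$ for which ``$m\in X$'' cannot be decided in time $O(f(m^2))$. Let $Y$ be its complement. The only separator is $X$, so Theorem~\ref{thm:main}(1) gives the lower bound. The repair $T^X$ is decidable. Its axioms~\eqref{ax:S} are redundant, by~\eqref{ax:w} and Lemma~\ref{lem:runs}(c).

(c) We use a construction of Shoenfield~\cite{Sho}. Given an r.e.\ set $W$, let $X$ (resp.\ $Y$) consist of the codes $\langle a,e\rangle$ such that $a\in W$ and $\varphi_e(\langle a,e\rangle)$ returns $0$ (resp.\ $1$) in fewer steps than are needed to enumerate $a$ into $W$. If $W$ is decidable, then $X$ is a decidable separator. Conversely, let $\varphi_e$ be the characteristic function of a separator. Then no code $\langle a,e\rangle$ lies in $X\cup Y$. So each $a\in W$ is enumerated within the running time of $\varphi_e(\langle a,e\rangle)$, and $W$ is decidable. Thus $\TXY$ has a decidable repair iff $W$ is decidable.
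\end{proof}

\section{When repairs can be found}\label{sec:positive}

Our counterexample relies on witnesses $s^j(x)$ of unpredictable depth. Some such feature is necessary. A universal theory is \emph{locally finite} if its finitely generated models are finite.

\begin{proposition}\label{prop:lf}
Every decidable, locally finite, universal theory $T$ in a finite signature has a decidable repair, obtained by adding countably many predicates.
\end{proposition}
\begin{proof}
Fix variables $\ux$, at least one of each sort. By compactness and local finiteness, there is a $d$ such that $T$ proves that each term in $\ux$ of depth $d+1$ equals one of the terms of depth at most $d$. The decision procedure finds such a $d$. Also, a finite structure is a model of $T$ iff its diagram is $T$-satisfiable. So we can compute the finite list of models generated by $\ux$.

We build theories $T=T_0\subseteq T_1\subseteq\cdots$. At stage $i$ we consider a pair $A_i,B_i$ of quantifier-free formulae in the current signature, dovetailing so that every pair in the final signature is considered. We add a predicate $Q_i$ on their common variables $\uy$. If $A_i\wedge B_i$ is $T_i$-unsatisfiable, we also add the axioms $A_i\to Q_i(\uy)$ and $Q_i(\uy)\to\neg B_i$.

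The theory $T_i$ extends $T$ by finitely many predicates and universal axioms. So $SMT(T_i)$ is decidable uniformly in $i$, by inspecting the expansions of the finite models listed above. Hence the construction is effective. Every model of $T_i$ expands to a model of $T_{i+1}$: interpret $Q_i$ by the projection of $A_i$ onto $\uy$. Consequently, a quantifier-free formula in the signature of $T_i$ is satisfiable in $\bigcup_jT_j$ iff it is satisfiable in $T_i$. The union is therefore decidable and conservative, and it has quantifier-free interpolants by construction.
\end{proof}

The proposition applies, for example, to the universal consequences of $\AX_{\rm ext}$. It explains why arrays have some decidable repair, although the one it gives is far less useful than $\AX_\diff$.

For arbitrary decidable theories we can say exactly how much undecidability is needed.

\begin{theorem}\label{thm:pa}
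An oracle $O$ has PA degree iff every decidable theory has a repair $T'$ with $SMT(T')$ computable from $O$.
\end{theorem}
\begin{proof}
From right to left, apply Theorem~\ref{thm:main}(1) to $K_0,K_1$.

Conversely, let $T$ be decidable. Consider the deductively closed sets of sentences whose universal members are exactly the universal consequences of $T$. They form a $\Pi^0_1$ class, which contains the deductive closure of $T$. So $O$ computes a member $U$ of this class. Extend $U$ by a predicate and a defining axiom for every formula. The result is a conservative extension of $T$. It eliminates quantifiers, so it has quantifier-free interpolation. Its $SMT$ problem reduces to membership in $U$.
\end{proof}

\section{Two limits for theories of arrays}\label{sec:arrays}

\subsection{Uniform interpolants}

A theory has \emph{uniform} quantifier-free interpolation if every quantifier-free $\phi(\ux,\uz)$ has a quantifier-free consequence $\theta(\ux)$ that entails every quantifier-free consequence of $\phi$ not mentioning $\uz$. Such a $\theta$ serves as an interpolant against all second formulae at once. We show that the result of~\cite{BGR12} cannot be strengthened in this direction, whatever symbols are added.

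\begin{theorem}\label{thm:uniform}
No decidable conservative extension of $\AX$, $\AX_{\rm ext}$ or $\AX_\diff$ has uniform quantifier-free interpolation.
\end{theorem}
\begin{proof}
Let $T'$ be a conservative extension with uniform interpolation. Passing to its universal consequences changes no quantifier-free entailment, so assume that $T'$ is universal. Its models satisfy $\AX$.

We first recall a standard argument (cf.~\cite{CGGMR}). Let $\theta$ be a uniform interpolant of $\phi(\ux,\uz)$, and suppose that $\theta(\underline a)$ holds in an existentially closed model. The diagram of this model is $T'$-consistent with $\phi(\underline a,\uz)$. Otherwise $\phi$ would refute a finite part of the diagram, and then so would $\theta$. Hence $\theta\leftrightarrow\exists\uz\,\phi$ holds in every existentially closed model. By induction, each formula is equivalent to a quantifier-free one in all such models.

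An $l$-ary relation on elements can be coded by array variables $a,a',b_1,\dots,b_l$, through the formula
\[
\exists i\,\bigl(rd(a,i)\neq rd(a',i)\wedge rd(b_1,i)=e_1\wedge\dots\wedge rd(b_l,i)=e_l\bigr).
\]
A satisfiable quantifier-free formula can force this relation to be any prescribed finite relation on named, distinct elements. It says that $a'$ arises from $a$ by changing the entries at a list of distinct indices, and that the $b_j$ store the required tuples at these indices.

Take the machine of Section~\ref{sec:theories} for $X=K_0$ and $Y=K_1$. Using disjoint lists of array variables, code a binary relation $\mathit{Suc}$ and a $(k+1)$-ary relation $F_q$ for each state $q$. Let $z$ be an element variable. Let $\psi$ say that, for all $\ue$ and $e$, we have $\neg F_{\acc}(\ue)$ and
\[
\begin{array}{ll}
F_q(\ue)\to\exists e'\,(\mathit{Suc}(e_r,e')\wedge F_{q'}(\ue[e']_r)) & \text{for }(q,\mathsf{inc}\ r,q'),\\
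F_q(\ue)\wedge e_r=z\to F_{q'}(\ue) & \text{for }(q,\mathsf{zero}\ r,q'),\\
F_q(\ue)\wedge\mathit{Suc}(e,e_r)\to F_{q'}(\ue[e]_r) & \text{for }(q,\mathsf{dec}\ r,q').
\end{array}
\]
Fix a quantifier-free $\psi'$ equivalent to $\psi$ in existentially closed models. Let $\delta_m$ be
\[
d_0=z\wedge\mathit{Suc}(d_0,d_1)\wedge\dots\wedge\mathit{Suc}(d_{m-1},d_m)\wedge F_{q_0}(d_m,z,\dots,z),
\]
with its index quantifiers replaced by fresh variables.

Suppose that $\psi\wedge\delta_m$ holds. By induction, each configuration $(q,l_0,\dots,l_k)$ of the run on $m$ is represented by a tuple in $F_q$ whose $r$-th entry ends a $\mathit{Suc}$-path of length $l_r$ from $z$. For $m\in X$ this contradicts the emptiness of $F_{\acc}$. Then $\psi'\wedge\delta_m$ holds in no existentially closed model, so it is $T'$-unsatisfiable.

For $m\in Y$, all counters in the run on $m$ stay in some finite interval $\{0,\dots,L\}$. Force $\mathit{Suc}$ to be the successor relation of this interval, $z$ to be its first element, and the $F_q$ to consist of the configurations reached. The forcing formula entails $\psi$, and it is satisfiable together with $\delta_m$ in the original theory. By conservativity, both hold in an existentially closed model of $T'$. So $\psi'\wedge\delta_m$ is $T'$-satisfiable.

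Thus $SMT(T')$ computes a separator of $K_0,K_1$.
\end{proof}

\subsection{Arrays with concatenation}

Let $\mathcal S$ be the structure with the following three sorts: the integers, with any operations and relations on them; an infinite set $E$ of elements, with equality only; and the finite sequences over $E$. The operations on sequences are length, concatenation, extraction of a segment, $rd$ and $wr$. Out of bounds, $wr$ has no effect and $rd$ returns a fixed element $e_*$.

A \emph{Skolemization} is obtained from the first-order theory of $\mathcal S$ as follows. Choose any family of sentences $\forall\ux\exists\uy\,\chi(\ux,\uy)$ true in $\mathcal S$, with $\chi$ quantifier-free. For each of them add fresh functions $\underline f$ and the axiom $\chi(\ux,\underline f(\ux))$. This is how $\diff$ arises from extensionality.

\begin{theorem}\label{thm:seq}
No Skolemization of the theory of $\mathcal S$ has quantifier-free interpolation.
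\end{theorem}
\begin{proof}
Consider the formulae
\[
A\equiv (a=x\cdot y\ \wedge\ b=y\cdot x),\qquad
B\equiv (a=x'\cdot y'\ \wedge\ b=wr(y'\cdot x',i,e)\ \wedge\ b\neq y'\cdot x').
\]
The first says that $b$ is a rotation of $a$. The second says that $b$ differs from a rotation of $a$ in exactly one position. They are inconsistent, as one sees by counting occurrences of elements.

Suppose that $I(a,b)$ is a quantifier-free interpolant. Let $\Theta$ be the finite set consisting of the subterms of $I$ and, for each Skolem term $f_j(\underline t)$ in $I$, the terms $\underline f(\underline t)$ and the subterms of $\chi(\underline t,\underline f(\underline t))$. Put $K=|\Theta|^2+1$. Expand $\mathcal S$ to a model of the Skolemization. Let $a,b$ have length $L>K^2$, with $2L$ distinct entries altogether.

We \emph{pin} at most $K$ elements, starting with $e_*$. For any two distinct elements that are values of terms in $\Theta$, pin both. For any two distinct sequences of equal length that are such values, pin their entries at one position where they differ.

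Let $h:E\to E$ fix the pinned elements. Acting entrywise on sequences and trivially on integers, $h$ is an endomorphism of $\mathcal S$ that is injective on the values of $\Theta$. For each tuple $\underline v$ of values of the arguments of a Skolem term in $\Theta$, define a new value of $\underline f$ at $h(\underline v)$ to be $h(\underline f(\underline v))$. By injectivity, this is well defined and satisfies $\chi$. Complete these values to Skolem functions. In the new expansion, evaluating at $h(a),h(b)$ gives each term of $\Theta$ the $h$-image of its old value. So $I(h(a),h(b))$ has there the truth value that $I(a,b)$ had in the old expansion.

At most $K^2$ rotations align a pinned entry of $a$ with a pinned entry of $b$. Choose a rotation that does not. In each aligned pair, send an unpinned entry to its partner, and fix all other elements. For this map $h$, the pair $h(a),h(b)$ extends to a solution of $A$. If instead we leave exactly one aligned pair unchanged, it extends to a solution of $B$. So $I(a,b)$ would have to be both true and false.
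\end{proof}

This theorem makes no decidability assumption, but it concerns Skolemization only. It does not exclude new symbols with other kinds of axioms, such as~\eqref{ax:w}.

\section{Related work and Conclusions}\label{sec:related}

Two lines of work are relevant: interpolation in the theories used in verification, and the repair of interpolation in logics.

\subsection{Interpolation in theories}

Kapur, Majumdar and Zarba~\cite{KMZ} related quantifier-free interpolants to quantifier elimination and showed that arrays lack them. After the repair of~\cite{BGR12}, strong amalgamation was identified as the condition for combining interpolation procedures~\cite{BGR14}. Our repairs $T^S$ satisfy it. Ghilardi, Gianola, Kapur and Naso~\cite{GGK,GGKN} treat arrays with a greatest differing index. Raya and Ringeissen~\cite{RR} study iterated $\diff$ operators for componentwise relations. They also give positive and negative results on uniform interpolation in particular array languages. Their positive result concerns a fragment whose grammar has no element variables, so Theorem~\ref{thm:uniform} does not apply to it.

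Hoenicke and Schindler~\cite{HS} show that $\diff$ does not make the array property fragment interpolating. These earlier negative results concern fixed languages. Corollary~\ref{cor:main}(a) and Theorem~\ref{thm:uniform} cover all decidable conservative extensions.

Locality is due to Givan and McAllester~\cite{GM}. Proving it by embedding partial models, as we do, is a standard method~\cite{Gan}. Sofronie-Stokkermans~\cite{SS} and Totla and Wies~\cite{TW} give conditions under which local theories have ground interpolants. Our main result shows that such conditions cannot always be met by first enriching a local theory within the decidable ones.

\subsection{Repairing logics}

The closest impossibility results that we know are those of ten Cate~\cite{tC} and of ten Cate and Comer~\cite{tCC}. For instance, interpolating extensions of two-variable logic are undecidable, provided that they are effective and closed under its connectives, including its quantifiers. The proof finds an implication with a unique interpolant and then quantifies that interpolant. The authors of~\cite{tCC} point out that their method needs interpolation for formulae with free variables, while many applications need it only for sentences. In our setting no closure under quantifiers is available. Proposition~\ref{prop:lower} uses only two instances of an arbitrary interpolant, one conjunction and one negation.

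Coding computability phenomena into finitely axiomatized theories goes back at least to Hanf~\cite{Han}, and the $\Pi^0_1$ class argument in Theorem~\ref{thm:pa} follows~\cite{JS}. Theorem~\ref{thm:uniform} combines the known link between uniform interpolation and model completions~\cite{CGGMR} with an inseparability argument in the style of Trakhtenbrot~\cite{Tra}. Changing the unconstrained letters of a solution, as in Theorem~\ref{thm:seq}, is a familiar device for word equations~\cite{KMP}.

\subsection{Conclusions and Future Work}

Decidability and quantifier-free interpolation cannot always be reconciled by adding symbols. Finite axiomatization, Horn form, locality and a polynomial-time constraint solver do not guarantee a decidable repair, nor a bound on its cost when one exists.

We do not know whether some decidable theory in everyday use has no decidable repair for ordinary quantifier-free interpolation. It would also be useful to have conditions, weaker than local finiteness, that guarantee a decidable repair in the presence of arithmetic.

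\begin{thebibliography}{99}\small
\bibitem{Bac} P.~D. Bacsich. Amalgamation properties and interpolation theorems for equational theories. \emph{Algebra Universalis}, 5:45--55, 1975.
\bibitem{BGR12} R.~Bruttomesso, S.~Ghilardi, and S.~Ranise. Quantifier-free interpolation of a theory of arrays. \emph{Log. Methods Comput. Sci.}, 8(2:04), 2012.
\bibitem{BGR14} R.~Bruttomesso, S.~Ghilardi, and S.~Ranise. Quantifier-free interpolation in combinations of equality interpolating theories. \emph{ACM Trans. Comput. Log.}, 15(1), 2014.
\bibitem{CGGMR} D.~Calvanese, S.~Ghilardi, A.~Gianola, M.~Montali, and A.~Rivkin. Model completeness, covers and superposition. In \emph{CADE}, 2019.
\bibitem{tC} B.~ten Cate. Interpolation for extended modal languages. \emph{J. Symb. Log.}, 70(1), 2005.
\bibitem{tCC} B.~ten Cate and J.~Comer. Craig interpolation for decidable first-order fragments. In \emph{FoSSaCS}, 2024. Extended version: arXiv:2310.08689.
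\bibitem{Gal} J.~H. Gallier. Fast algorithms for testing unsatisfiability of ground Horn clauses with equations. \emph{J. Symb. Comput.}, 4(2), 1987.
\bibitem{Gan} H.~Ganzinger. Relating semantic and proof-theoretic concepts for polynomial time decidability of uniform word problems. In \emph{LICS}, 2001.
\bibitem{GGK} S.~Ghilardi, A.~Gianola, and D.~Kapur. Interpolation and amalgamation for arrays with MaxDiff. In \emph{FoSSaCS}, 2021. arXiv:2010.07082.
\bibitem{GGKN} S.~Ghilardi, A.~Gianola, D.~Kapur, and C.~Naso. General interpolation and strong amalgamation for contiguous arrays. arXiv:2204.11771, 2022.
\bibitem{GM} R.~Givan and D.~McAllester. New results on local inference relations. In \emph{KR}, 1992.
\bibitem{Han} W.~Hanf. Model-theoretic methods in the study of elementary logic. In \emph{The Theory of Models}. North-Holland, 1965.
\bibitem{Hod} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
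\bibitem{HS} J.~Hoenicke and T.~Schindler. Interpolation and the array property fragment. arXiv:1904.11381, 2019.
\bibitem{JS} C.~G. Jockusch and R.~I. Soare. $\Pi^0_1$ classes and degrees of theories. \emph{Trans. Amer. Math. Soc.}, 173, 1972.
\bibitem{KMZ} D.~Kapur, R.~Majumdar, and C.~Zarba. Interpolation for data structures. In \emph{SIGSOFT FSE}, 2006.
\bibitem{KMP} J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski. The expressibility of languages and relations by word equations. \emph{J. ACM}, 47(3), 2000.
\bibitem{Min} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{RR} R.~Raya and C.~Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126, 2026.
\bibitem{Rue} P.~R\"ummer. Craig interpolation in program verification. arXiv:2602.08532, 2026.
\bibitem{Sho} J.~R. Shoenfield. Degrees of formal systems. \emph{J. Symb. Log.}, 23, 1958.
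\bibitem{Soa} R.~I. Soare. \emph{Turing Computability: Theory and Applications}. Springer, 2016.
\bibitem{SS} V.~Sofronie-Stokkermans. Interpolation in local theory extensions. \emph{Log. Methods Comput. Sci.}, 4(4), 2008.
\bibitem{TW} N.~Totla and T.~Wies. Complete instantiation-based interpolation. \emph{J. Autom. Reason.}, 57(1), 2016.
\bibitem{Tra} B.~A. Trakhtenbrot. On recursive separability. \emph{Dokl. Akad. Nauk SSSR}, 88, 1953.
\end{thebibliography}

\end{document}
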